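# Equitable Loads Are No Harder Than Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In equitable load (**EL**) clustering, we minimize the $k$-median objective while every open facility serves between $L$ and $U$ clients. The known modular algorithm merges a lower bounded solution with an upper bounded one, and may exceed the capacity by an additional $U$. We ask whether the two-sided problem is really harder than the problem with upper bounds alone, and show that it is not. For all $L\le U$ and every metric, an $\alpha$-approximation for upper bounded $k$-median gives a randomized $O(\alpha\log 2\alpha)$-approximation for **EL** clustering that violates none of $L$, $U$ and $k$. Hence one problem has a constant factor approximation if and only if the other does. Without any assumption, we reduce the best known load guarantee from $\lceil(2+\epsilon)U\rceil$ to $\lceil(1+\epsilon)U\rceil$ at the same $O(1/\epsilon^2)$ ratio. We also ask what changes if all $k$ facilities must be used. When clients may serve as centers, the equivalence persists. Moreover, the lower bound alone, which is otherwise easy, becomes as hard as the upper bound.

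## 1 Introduction

When the centers of a clustering are schools, clinics or warehouses, the size of a cluster is a workload. A facility with too few clients is not worth running, and one with too many serves them badly. Anonymous (n.d.) study this requirement for the $k$-median objective under the name *equitable load* (**EL**) clustering. Their method is modular. It takes a solution that meets the lower bound $L$ and a solution with loads at most $\beta U$, and returns a solution of comparable cost with loads in $[L,(\beta+1)U]$.

Even a perfect solver for the upper bounded problem therefore yields a guarantee of only $2U$. This suggests a question that, to our knowledge, has not been posed: *is the two-sided problem harder than the upper bounded one, or would a solver for the latter be enough if it were used differently?*

There is reason to expect that it is harder. If $L=100$ and $U=101$, a group of 150 clients can satisfy either bound but not both, so the two bounds together create divisibility conditions. Nevertheless, we show that the solver is enough. We call it once on the input, and repeatedly on auxiliary instances in which every facility must be exactly full.

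A second question concerns the number of facilities. The **EL** problem permits opening fewer than $k$, and algorithms for lower bounds rely on this freedom. If $k$ service units have already been paid for, however, leaving one idle is hardly equitable. We show that using all $k$ can also be reduced to the upper bounded problem, and that this requirement takes away the easiness of lower bounds.

**Organization of the Paper.** Section 2 defines the problems and collects our tools. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 outlines the algorithm, which Section 6 presents and analyzes. Section 7 concludes. Appendix A covers the case $2L\le U$, and Appendix B covers the variants with exactly $k$ facilities.

## 2 Notation, Problem Statement, and Background

We have locations $P$ with a metric $c$, a set $\mathcal C\subseteq P$ of $n$ clients, and a set $\mathcal F\subseteq P$ of facilities. Distances are integers, and distinct locations may be at distance zero. A solution $S=(\mathcal F',\sigma)$ opens $\mathcal F'\subseteq\mathcal F$, assigns clients by $\sigma:\mathcal C\to\mathcal F'$, and has $Cost(S)=\sum_j c(j,\sigma(j))$. The *load* of facility $i$ is $|\sigma^{-1}(i)|$.

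> **EL Clustering**
>
> **Input:** A feasible instance $(P,c,\mathcal C,\mathcal F,k,U,L)$ with $1\le L\le U$.
>
> **Optimization:** Minimize $Cost(S)$ subject to $|\mathcal F'|\le k$ and all loads of open facilities lying in $[L,U]$.

Dropping $L$ gives Upper Bounded $k$-Median (**UkM**), also called uniform capacitated $k$-median. Dropping $U$ gives Lower Bounded $k$-Median (**LkM**). The *Exact* version of a problem requires $|\mathcal F'|=k$. We write $OPT$ for the optimum, and $OPT^\circ\le OPT$ for the optimum with loads in $[L,U]$ and any number of facilities.

**LkM** has constant factor approximations (see Arutyunova & Schmidt, 2021). For **UkM** without violations, the best published ratio is $O(\log k)$ (Adamczyk et al., 2019; see Dai & Li, 2026). Byrka et al. (2016) obtain ratio $O(1/\epsilon^2)$ with loads at most $\lceil(1+\epsilon)U\rceil$.

We use polynomial time constant factor approximations for three metric problems that have no cardinality constraint:

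- facility location with a uniform lower bound (Svitkina, 2010; Ahmadian & Swamy, 2012);
- facility location with hard capacities (Bansal et al., 2012);
- *universal facility location*, where each facility pays its own nondecreasing function of its load (Mahdian & Pál, 2003; Angel et al., 2013).

**Transport costs.** Let $V$ be a finite metric space, and let $B(v,r)$ denote a closed ball. For $u\in\mathbb R^V$ we define three costs.

- $\|u\|$ is the least cost of a flow with net outflow $u_v$ at each $v$. It is infinite unless $u$ is *balanced*, meaning $\sum_v u_v=0$.
- $\|u\|_+=\min_{x\ge0}\|u+x\|$. For $a,b\ge0$, $\|a-b\|_+$ is the least cost of shipping all of the supplies $a$ into the capacities $b$.
- For a 1-Lipschitz $h\ge0$, add a point $\bot$ joined to each $v$ by an edge of length $h(v)$. Then $\|u\|_h$ is the least cost of a flow with net outflow $u$ on $V$ and no condition at $\bot$.

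All three are subadditive, the last two are at most $\|u\|$, and $\|\cdot\|_+$ is monotone. We need four facts.

**(F1)** A minimum cost flow problem whose supplies and bounds are multiples of $1/Q$ has an optimum in multiples of $1/Q$.

**(F2)** Every $u$ has a *split* $u=u'+u''$ with $\|u\|_h=\|u'\|+\sum_v h(v)|u''_v|$, where each $u''_v$ lies between $0$ and $u_v$. Indeed, let $u''$ collect the paths of an optimal flow that meet $\bot$. By (F1), if $u$ is in multiples of $1/Q$, so is its split.

**(F3)** (Li, 2015) Suppose sources have integer supplies at most $\theta$, and sinks have the common integer capacity $\theta$. Then we can find an optimal integral shipping plan that uses no more sinks than there are sources. Indeed, an optimal vertex is supported on a forest, and each tree has at most one sink that is not full. A tree with $a$ sinks and $b$ sources thus has $(a-1)\theta<b\theta$.

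**(F4)** (after Mendelsohn & Dulmage, 1958) Suppose $\sigma^+$ assigns all clients with loads at most $U$, and a partial assignment $\sigma^-$ gives exactly $L$ clients to each facility of a set $Y$. At no more than their combined cost, we can assign all clients with loads at most $U$ everywhere and at least $L$ on $Y$. To do so, start from $\sigma^+$. While some $i\in Y$ has load below $L$, move a missing $\sigma^-$-client of $i$ to $i$. No client moves twice.

## 3 Our Results

**Theorem 3.1.** *Suppose **UkM** has a polynomial time $\alpha$-approximation without violations. Then a randomized polynomial time algorithm for **EL** Clustering always returns a feasible solution, and its expected cost is at most*
$$\Big(2\alpha+O\Big(\min\Big\{\alpha\log2\alpha,\ \log\frac{2U}{U-L}\Big\}\Big)\Big)\,OPT .$$

The hidden constant is absolute, and the second entry of the minimum is infinite when $L=U$. If $\alpha$ depends on the input size, it is evaluated at a polynomial in that size. Since **UkM** is the case $L=1$, the two problems are equivalent with respect to randomized constant factor approximation.

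The second entry of the minimum needs no auxiliary calls to the solver. It therefore applies to solvers that violate the capacity as well.

**Corollary 3.2.** *Let $W\ge U$ and $W>L$. From any solution $S_U$ with at most $k$ facilities and loads at most $W$, we can compute a solution with at most $k$ facilities, loads in $[L,W]$, and expected cost at most $2\,Cost(S_U)+O(\log\frac{2W}{W-L})\,OPT$. In particular, for fixed $\epsilon\in(0,1]$, **EL** Clustering has an $O(1/\epsilon^2)$-approximation that respects $L$ and $k$ and has loads at most $\lceil(1+\epsilon)U\rceil$.*

Anonymous (n.d.) obtain $\lceil(2+\epsilon)U\rceil$, and leave the removal of the extra $U$ as future work.

No bound in terms of the two one-sided costs alone can remove the violation in general. Let $U\le2L-2$ and $k=4$. Take two sites at distance 1, each with two facilities, holding $U+1$ and $2U-1$ clients. Both one-sided optima are zero. The **EL** instance is feasible, but its optimum is positive because $U<U+1<2L$.

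A different pair of solutions does combine without violation. Define a *$k$-packing* to be $k$ distinct facilities, each given exactly $L$ clients of its own. Its cost is the total distance of these $kL$ clients to their facilities.

**Theorem 3.3.** *Let $S_A$ have loads in $[L,U]$ and any number of facilities. In each case below, we can compute in polynomial time a solution with exactly $k$ facilities and loads in $[L,U]$.*

*(a) If $S_A$ opens at least $k$ facilities and we are given a feasible **UkM** solution $S_U$, the cost is at most $Cost(S_A)+2\,Cost(S_U)$.*

*(b) If $S_A$ opens at most $k$ facilities and we are given a $k$-packing $S_B$, the cost is at most $2\,Cost(S_A)+2\,Cost(S_B)$.*

This leads to the answer to our second question.

**Theorem 3.4.** *On instances with $\mathcal C\subseteq\mathcal F$, an $\alpha$-approximation for **UkM** gives an $O(\alpha)$-approximation for Exact **LkM** and a randomized $O(\alpha\log2\alpha)$-approximation for Exact **EL** Clustering. Conversely, a $\gamma$-approximation for Exact **LkM** with $\mathcal F=\mathcal C$ gives a $(1+8\gamma)$-approximation for **UkM**. No constraint is violated in either direction.*

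## 4 Additional Related Work

The violation $\beta+1$ also appears in Gupta et al. (2022). Both they and Anonymous (n.d.) lower it to $\beta+\epsilon$ when $2L\le U$. For facility location with two-sided bounds, Friggstad et al. (2016) violate both bounds, and Gupta et al. (2021) violate the upper one. For $k$-center, true constant factor approximations are known (Ding et al., 2017; Rösner & Schmidt, 2018). Rösner and Schmidt call a capacitated solver repeatedly, which makes theirs the closest precedent for our reduction. Their argument uses threshold graphs and is specific to the bottleneck objective.

Several of our ingredients are borrowed. Without lower bounds, Theorem 3.3(a) is the soft-to-hard conversion of Li (2015), as extended by Cheng et al. (2026). We add that the lower bounds can be kept at no further cost. Arutyunova & Schmidt (2021) likewise impose $k$ last, in the absence of capacities. Our random partition follows Calinescu et al. (2001) and Fakcharoenphol et al. (2003), with the local growth analysis of Mendel & Naor (2007). Solving small regions by tree dynamic programming also appears in Dai & Li (2026). The one-sided problem inside Lemma 6.1 is a form of the configurable transportation problem of Li (2019). Finally, Lemma 6.5 is analogous to stability arguments in sparse recovery (Candès et al., 2006). We have not seen the inequality behind it, Lemma 6.4, elsewhere.

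## 5 High Level Idea of Our Algorithm

By Theorem 3.3, we may ignore $k$ until the end. Now $m$ clients at one place account for between $m/U$ and $m/L$ facilities. So we look for an integer vector of facility counts that is close, in transport cost, to a box of real vectors. We call the side lengths of the box its *widths*.

A region of total width 2 can always take in, or give up, any fraction of a facility. This flexibility reduces the interaction between such regions to facility location. At the scales where a region has width between $\delta$ and 2, a random tree loses only a factor $O(\log(2/\delta))$.

The difficulty lies at the scales where the width is below $\delta$. Here the problem is nearly one of equal-size clustering, which the **UkM** solver can handle, but the solver knows nothing about the box. We alternate between choosing the best point of the box and rounding it with the solver. Ordinarily, each round could multiply the error by $\alpha$. However, a thinly spread vector can hardly cancel an integer vector in transport cost. As a result, for $\delta$ of order $1/\alpha$, the error halves in every round until it reaches $O(\alpha)$ times the optimum.

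## 6 Our Algorithm for EL Clustering

### 6.1 Combining solutions to meet the cardinality constraint

*Proof of Theorem 3.3.* Let $\mathcal F_A,\mathcal F_U,\mathcal F_B$ be the facility sets of $S_A,S_U,S_B$.

(a) Treat $\mathcal F_U$ as sources that supply their loads, and $\mathcal F_A$ as sinks of capacity $U$. Shipping one unit per client gives a plan $\pi_0$ of cost at most $Cost(S_A)+Cost(S_U)$. By (F3), some optimal plan $\pi_1$ uses at most $k$ sinks. Extend these to a set $\mathcal F'\subseteq\mathcal F_A$ of size $k$.

Decompose $\pi_0-\pi_1$, without cancellation, into unit alternating cycles and paths. Each path lowers the load of a sink that is above its $\pi_0$-load and raises that of a sink that is below it. Any subfamily can be added to $\pi_1$ feasibly. By optimality, each member therefore has nonnegative cost, and adding any subfamily leaves the cost at most that of $\pi_0$.

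Add exactly the paths that raise a sink in $\mathcal F'$. Every other sink on such a path is used by $\pi_1$, so the new plan uses only $\mathcal F'$. Each sink in $\mathcal F'$ now has at least its load in $S_A$, and at most $U$. Send each client to its facility in $S_U$ and then along the plan. This proves (a).

(b) Let $D$ be the set of clients outside the packing. By subadditivity,
$$\|L\mathbf 1_{\mathcal F_A\setminus\mathcal F_B}-L\mathbf 1_{\mathcal F_B\setminus\mathcal F_A}-\mathbf 1_D\|_+\le\|L\mathbf 1_{\mathcal F_A}-\mathbf 1_{\mathcal C}\|_++\|\mathbf 1_{\mathcal C\setminus D}-L\mathbf 1_{\mathcal F_B}\|\le Cost(S_A)+Cost(S_B).$$
Take an optimal integral plan for the left side. Keep its shipments to $D$, and apply (F3) to the rest. At least $k-|\mathcal F_A|$ facilities of $\mathcal F_B\setminus\mathcal F_A$ are unused, and we add that many to $\mathcal F_A$.

The added facilities and those in $\mathcal F_A\cap\mathcal F_B$ take their clients from the packing. Each other facility of $\mathcal F_A$ takes the clients of $D$ to which it ships, and one client of $b$ for each unit it ships to $b\in\mathcal F_B$. This gives each of the $k$ facilities $L$ clients, at cost at most $Cost(S_A)+2\,Cost(S_B)$. Now apply (F4) with $S_A$ as $\sigma^+$. ∎

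### 6.2 The box problem

A *box instance* consists of a metric space $V$ and vectors $p\le q$. Their entries lie on the *grid* $\frac1Q\mathbb Z$, where $Q\ge2$ is given in unary. A solution is a pair $t\in[p,q]$, $y\in\mathbb Z^V$ whose *residual* $t-y$ is balanced. Its cost is $\|t-y\|$. We assume that a solution exists.

Let $\mu=q-p$ be the width, viewed as a measure on $V$. Define
$$\rho_\delta(v)=\min\{r:\mu(B(v,r))\ge\delta\}.$$
This function is 1-Lipschitz, and the open ball of radius $\rho_\delta(v)$ around $v$ has width less than $\delta$.

We make two normalizations. First, we merge points at distance zero, adding their boxes. Second, to make $\rho_2$ finite, we add a point with box $[0,2]$ at distance $Q|V|(\operatorname{diam}V+1)$ from all others. A grid solution with nonzero residual there costs more than the trivial solution that collects all fractional parts at one point. If that happens, we return the trivial solution instead.

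We begin with the interaction between flexible regions. Let $Z$ be a metric space with at least two points, all at positive distances. Let $\ell_z$ be the distance from $z$ to its nearest neighbor. For each $z$, let $H_z\ge0$ be a function of period 1 on the grid. Call $\tau$ *rising* at $z$ if $H_z(\tau+x)\le H_z(\tau)+\ell_zx$ for all grid values $x\ge0$. Call it *falling* if the same holds with $H_z(\tau-x)$ on the left.

**Lemma 6.1.** *If every $\tau$ is rising or falling at every $z$, then $\Phi(\tau)=\sum_zH_z(\tau_z)+\|\tau\|$ can be minimized over grid vectors within a constant factor in polynomial time.*

*Proof.* Let $\tau^*$ be optimal. For every balanced $e$ we have $\sum_z\ell_z|e_z|\le2\|e\|$.

Put $\hat H_z(\tau)=H_z(\tau)+\ell_z|\tau|$. Let $\kappa_z^+$ and $\kappa_z^-$ be its minima over rising and falling values, with $\min\emptyset=\infty$. Let $Z^+=\{z:\kappa^+_z\le\kappa^-_z\}$ and $Z^-=Z\setminus Z^+$.

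*One side at a time.* A *plan for $Z^+$* consists of a balanced grid vector $e$ and, for each $z\in Z^+$, one of two choices:

- a rising value $a_z\le e_z$, at charge $\hat H_z(a_z)$;
- declaring $z$ *free*, at charge $\kappa_z^++\kappa_z^-$.

Its cost is $\|e\|$ plus the charges. Taking $e=\tau^*$ gives a plan of cost at most $5\Phi(\tau^*)$. Indeed, if $\tau_z^*$ is not rising then it is falling, so $\kappa^+_z+\kappa^-_z\le2\hat H_z(\tau^*_z)$.

Let $a^0_z$ attain $\kappa^+_z$. Put $d_z=\max\{a_z^0,0\}$ on $Z^+$, and $d_z=0$ on $Z^-$. By periodicity, $d\le 1$. We may restrict to plans with $e\le d$. Wherever $e_z>d_z$, we cancel outgoing flow until equality holds, and use $a^0_z$ if $z\in Z^+$. The only other effect is to raise negative coordinates toward zero.

Finding a plan with $e\le d$ is a universal facility location problem, with clients of weight $1/Q$. The demands are $d$ and the loads are $d-e$. The cost of load $x$ at $z\in Z^+$ is the least charge compatible with $e_z=d_z-x$. This is nondecreasing in $x$, and we may subtract its value at $x=0$. Facilities in $Z^-$ cost nothing. So we can find a plan $e^+$ of cost $O(\Phi(\tau^*))$. Symmetrically, we find a plan $e^-$ for $Z^-$, with falling values $a_z\ge e^-_z$.

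*Merging the sides.* Decompose an optimal flow for $e^+-e^-$ into paths. Starting from $e^-$, add flow along the paths out of each non-free $z\in Z^+$ with $e^-_z<a_z$, until that coordinate reaches $a_z$. No other coordinate increases, and any that decreases stays at or above its value in $e^+$. The result $e$ satisfies the inequalities of both plans, and $\|e\|\le\|e^+\|+2\|e^-\|$.

*Free points.* Give each non-free point the sign of its class. Give each free point the sign opposite to that of its nearest neighbor, and let $a_z$ attain the corresponding $\kappa_z^\pm$. This is possible because, with consistent tie-breaking, all cycles of the nearest neighbor map have length two.

If $e_z-a_z$ has the sign opposite to that of $z$, then $z$ is free, and we transfer this difference to its nearest neighbor. Let $\tau$ be the result of making all these transfers simultaneously. Put $X=\sum_z\ell_z|e_z-a_z|$.

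Now each $\tau_z-a_z$ is zero or has the sign of $z$. Since $\ell$ does not increase along a transfer, $\sum_z\ell_z|\tau_z-a_z|\le X$. Also $\|\tau\|\le\|e\|+X$. Therefore
$$\Phi(\tau)\le\sum_zH_z(a_z)+2X+\|e\|\le2\sum_z\hat H_z(a_z)+5\|e\|=O(\Phi(\tau^*)).\qquad∎$$

**Lemma 6.2.** *A randomized polynomial time algorithm finds a grid solution of a box instance such that, for every $\delta\in(0,1]$ and every residual $u$ of a solution, its expected cost is*
$$O(\log(2/\delta))\Big(\|u\|+\sum_v\rho_\delta(v)|u_v|\Big).$$

*Proof.* Write $R=\rho_2$. We build a random graph $G$ whose edges have their true lengths, and solve the problem on $G$.

*Pieces.* Independently choose $\xi\in[1,2)$ and $\theta\in[0,1)$ uniformly, and order the points of positive width by exponential clocks of rates $\mu_v$. For an integer $i$, the *level $i$ label* of $v$ is the first point of $B(v,\xi2^i)$. If this ball has no width, the label is $v$ itself.

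A point with $R(v)=0$ is a piece by itself. For any other point, put $\operatorname{top}(v)=\lfloor\theta+\log_2R(v)\rfloor-5$, so that
$$R(v)/64<2^{\operatorname{top}(v)}\le R(v)/16 .$$
A *level $i$ class* consists of the points that share a top level, which is at least $i$, and share all labels from that level down to $i$. Such a class has diameter at most $2^{i+2}$, and it is a single point if $i<0$. The classes at their own top levels are the remaining pieces.

Choose a representative of each class among the representatives of its subclasses, and join it to the others. This makes each piece a tree, in which $v$ is within tree distance $2^{\operatorname{top}(v)+3}\le R(v)/2$ of the representative.

*Roots.* Scan $V$ by increasing $R$. Put $z$ into $Z$ if it is farther than $4R(z)$ from all earlier members. Every point $a$ is then within $4R(a)$ of $Z$, and $\ell_z>4R(z)$.

Create a new root at the location of each $z\in Z$. Join the representative of each piece to its nearest root, and join all pairs of roots. This is $G$. Each $v$ is within tree distance $R(v)/2+4\cdot\frac32R(v)\le7R(v)$ of its root. Hence
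$$d_G(v,w)\le15\,c(v,w)+28R(v).\tag{1}$$

A point $v\in B(z,R(z))$ has $R(v)\le2R(z)$, so its representative is within $2R(z)$ of $z$. Thus the entire ball $B(z,R(z))$ hangs from the root at $z$, within tree distance $3R(z)\le\ell_z$.

*Solving on $G$.* Let $H_z(\tau)$ be the least cost of a flow in the tree of $z$ whose net outflow lies in $[p_v,q_v]+\mathbb Z$ at each point $v$, and in $\mathbb Z-\tau$ at the root. This function has period 1. Integer parts of flows may be chosen freely, so an edge costs its length times the distance from $\mathbb Z$ of the sum of $t$ below it. Dynamic programming over the $Q$ residues therefore computes $H_z$.

The ball $B(z,R(z))$ has width at least 2. In any solution, the sum of $t$ over this ball can thus be raised by any amount up to 1, or else lowered by any amount up to 1. Routing the change to the root costs at most $\ell_z$ per unit. By periodicity, every $\tau$ is rising or falling, and Lemma 6.1 applies. If $|Z|=1$, we simply take $H_z(0)$.

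An integer left at a root is absorbed into $y_z$, so we get a solution of cost $O(\min\Phi)$. Conversely, by (F1), $\min\Phi$ is at most the cost of routing $u$ in $G$.

*Distortion.* It remains to prove, for distinct $v,w$ with $d=c(v,w)$, that
$$\mathbb E\,d_G(v,w)=O\big(d\log(2/\delta)+\rho_\delta(v)\big).\tag{2}$$
Summing (2) over an optimal shipping plan for $u$ then gives the lemma.

Let $D=\max\{d,\rho_\delta(v)\}$. If $R(v)\le2D$, then (1) suffices. Otherwise, the top levels of $v$ and $w$ differ with probability at most $|\log_2(R(w)/R(v))|\le2d/R(v)$. By (1), this event contributes $O(d)$. When the top levels agree, the construction and (1) give
$$d_G(v,w)=O\Big(d+\sum_{i:\,2^i\le R(v)/16}2^i\,\mathbf 1[\text{the level }i\text{ labels differ}]\Big).$$

Levels with $2^i<2D$ contribute $O(D)$. For the others, put $\Lambda(r)=\ln\mu(B(v,r))$. Given $r=\xi2^i$, the labels agree if the first point of $B(v,r+d)$ lies in $B(v,r-d)$. So they differ with probability at most
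$$1-\frac{\mu(B(v,r-d))}{\mu(B(v,r+d))}\le\Lambda(r+d)-\Lambda(r-d).$$
Averaging over $\xi$ bounds this by $2^{1-i}d\,\big(\Lambda(2^{i+2})-\Lambda(2^{i-1})\big)$. At all these radii, $\Lambda$ lies in $[\ln\delta,\ln2]$. After multiplication by $2^i$, the sum telescopes to at most $6d\ln(2/\delta)$. This proves (2). ∎

A good starting point controls the additive term in Lemma 6.2. From now on, put $h=\rho_\delta/6$. An *$E$-warm start* consists of a grid vector $t\in[p,q]$ and an integer vector $y$ such that some solution $(t^*,y^*)$ satisfies
$$\|t^*-y^*\|+\|t^*-t\|_h+\|y^*-y\|_h\le E.$$

**Lemma 6.3.** *From an $E$-warm start, we can find a solution of expected cost $O(E\log(2/\delta))$.*

*Proof.* We have $\|t-y\|_h\le E$. Compute its split $t-y=w'+w''$, and apply Lemma 6.2 to the box shifted by $-w'$. Adding $w'$ back costs at most $E$.

For the analysis, take the splits $t^*-t=s'+s''$ and $y^*-y=z'+z''$. Then $t+s''\in[p,q]$, and $z''$ is integral. Consider
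$$u=(t+s''-w')-(y+z'')=w''+s''-z''=(t^*-y^*)-s'+z'-w'.$$
The last expression is balanced and gives $\|u\|\le2E$. The first then shows that $u$ is a residual of the shifted instance. The middle one gives $\sum_v h(v)|u_v|\le2E$. ∎

### 6.3 Obtaining a warm start from the UkM solver

The next lemma says that an integer vector and a thinly spread vector almost never cancel.

**Lemma 6.4.** *If $z$ is integral and $|s_v|\le\mu_v$ for all $v$, then*
$$\|z+s\|_h\ge(1-4\delta)\|z\|_h+\|s\|_h.$$

*Proof.* Let $\hat c$ be the shortest path distance on $V\cup\{\bot\}$, and put $h(\bot)=0$. Let $M$ be an optimal integral flow for $z$, and let $g$ be an optimal flow for $z+s$.

The *signed length* of a directed edge is minus its length if it opposes $M$, and its length otherwise. Edge by edge, $\|z+s\|_h-\|z\|_h$ is at least the signed cost of $g-M$.

As $M$ is optimal, closed walks have nonnegative signed length. Closing a walk through $\bot$ shows that any walk from $x$ to $x'$ has signed length at least $-h(x)-h(x')$.

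Let $B_v=\{a\in V:c(v,a)<3h(v)\}$ and $B_\bot=\emptyset$. Let $\lambda(v)$ be the total length of the edges that are used by $M$ and have an end in $B_v$. We claim that a simple path from $v$ to $w$ has signed length at least
$$\hat c(v,w)-2\lambda(v)-2\lambda(w).\tag{3}$$

This is clear if all its vertices lie in $B_v\cup B_w$. Otherwise, let $x$ be its first vertex outside $B_v$, and $x'$ its last vertex outside $B_w$. Then $x$ comes no later than $x'$.

The part from $v$ to $x$ has ordinary length at least $h(v)+h(x)$. For $x=\bot$ this is immediate. For $x\in V$, it follows from $c(v,x)\ge3h(v)$ and $h(x)\le h(v)+c(v,x)/6$. So this part has signed length at least $h(v)+h(x)-2\lambda(v)$. The part from $x'$ to $w$ is symmetric, and the middle part contributes at least $-h(x)-h(x')$. Since $h(v)+h(w)\ge\hat c(v,w)$, we obtain (3).

Decompose $g-M$ into cycles and simple paths that ship $s$. The paths with an endpoint at $v$ have total weight $|s_v|$. By (3),
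$$\|z+s\|_h-\|z\|_h\ge\|s\|_h-2\sum_v|s_v|\lambda(v).$$

If $a\in B_v$, then $2c(a,v)<\rho_\delta(v)\le\rho_\delta(a)+c(a,v)$, so $c(a,v)<\rho_\delta(a)$. For fixed $a$, such points $v$ have total width less than $\delta$. Each edge therefore receives weight at most $2\delta$ in $\sum_v|s_v|\lambda(v)$. Because $M$ is integral, its edges have total length at most $\|z\|_h$. ∎

**Lemma 6.5.** *Let $\omega^*$ be the optimum of a box instance, and let $\delta=1/(8(\alpha+1))$. Polynomially many calls to an $\alpha$-approximation for **UkM** give an $O(\alpha\omega^*)$-warm start.*

*Proof.* We first show that, for a grid vector $t$, the solver finds an integer vector $y$ that minimizes $\|t-y\|_h$ within a factor $\alpha$.

Let $N=|V|+1$ and $t_\bot=-\sum_vt_v$. Shift every coordinate by an integer into $[N,N+1)$. Some optimal flow to a nearest integer vector is supported on a forest and carries less than 1 on each edge, since integer flows can be subtracted. The coordinates of that integer vector lie in $[0,2t_v]$.

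Place $Qt_v$ clients, each also a facility, at every point of $(V\cup\{\bot\},\hat c)$. Use capacity $Q$ and a budget of $\sum t_v$ facilities. In any feasible solution, the whole budget is used and every open facility is full. Opening $y_v$ facilities at each $v$ has optimal assignment cost $Q\|t-y\|_h$, as required.

Now start with $y_0=0$, and alternate two steps:

1. Let $t_i$ be a grid vector that minimizes $\|t-y_i\|_h$ over $[p,q]$. This is a minimum cost flow problem.
2. Let $y_{i+1}$ be the solver's rounding of $t_i$.

Fix an optimal $(t^*,y^*)$, and put $z_i=y^*-y_i$ and $s_i=t_i-t^*$. By the choice of $t_i$,
$$\|z_i+s_i\|_h\le\|t_i-y_i\|_h+\omega^*\le\|t^*-y_i\|_h+\omega^*\le\|z_i\|_h+2\omega^*.$$
Lemma 6.4 now gives $\|s_i\|_h\le2\omega^*+4\delta\|z_i\|_h$. Consequently
$$\|z_{i+1}\|_h\le(\alpha+1)\|t_i-y^*\|_h\le(\alpha+1)(\|s_i\|_h+\omega^*)\le3(\alpha+1)\omega^*+\tfrac12\|z_i\|_h .$$

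The initial error is at most exponential in the input size. After polynomially many rounds, therefore, $\|z_i\|_h\le6(\alpha+1)\omega^*+1/(7Q)$. Here $\|z_i\|_h$ is a multiple of $1/6$, and $\omega^*$ is a multiple of $1/Q$. So $\|z_i\|_h=O(\alpha\omega^*)$, even when $\omega^*=0$. Then $\|s_i\|_h=O(\omega^*)$, and $(t_i,y_i)$ is the desired warm start. ∎

### 6.4 From clients to boxes and back

Assume $U<2L$. The box problem allows any integer at a point, whereas a facility opens at most once. We construct a box instance that accounts for this.

Open all of $\mathcal F$, and compute a cheapest assignment $\sigma_0$ with loads $m_v\le U$. It costs at most $OPT^\circ$. On $\mathcal F$, put $p=m/U$ and $q=m/L$, so that $p\le1$ and $q\le2p$. Let $\omega=2\,OPT^\circ/L$.

Let $y^*$ indicate the open facilities of a solution of cost $OPT^\circ$. Give each client the reciprocal of its cluster size in that solution as a weight. Let $t^*_v$ be the total weight of $\sigma_0^{-1}(v)$. Then $t^*\in[p,q]$ and $\|t^*-y^*\|\le\omega$.

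If $\sum_v(1-p_v)<1/3$, every feasible solution opens all facilities, and a minimum cost flow finds the best one. Otherwise, define the 1-Lipschitz function
$$f(v)=\min\Big\{r:\sum_{w\in B(v,r)}(1-p_w)\ge1/3\Big\}.$$

Suppose $y^*_v=0$ and $f(v)>0$. In an optimal flow for $t^*-y^*$, the point $v$ sends $t^*_v\ge p_v>2/3$, and each $w$ absorbs at most $1-p_w$. So at least $1/3$ of this flow travels distance $f(v)$ or more. Hence
$$\sum_{v:\,y^*_v=0}f(v)\le3\omega.\tag{4}$$

Compute $t^0\in[p,q]$ minimizing $\|t^0-\mathbf 1\|_f$, in multiples of $1/(LU)$. By (4), both $\|t^*-\mathbf 1\|_f$ and $\|t^0-\mathbf 1\|_f$ are at most $4\omega$.

The box instance $J$ has $Q=2LU$. Each $v\in\mathcal F$ has the one-point box $\{t^0_v\}$. It also has two pendant points, attached by edges of length $f(v)$. Each pendant has the box
$$\tfrac12[p_v-t_v^0,\ q_v-t_v^0]\subseteq[-\tfrac12,\tfrac12].$$

**Lemma 6.6.** *$J$ has a solution of cost at most $9\omega$. If $L<U$, then for $\delta=(U-L)/(2U)$ we can compute an $O(\omega)$-warm start without the solver.*

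*Proof.* Split $t^*-t^0=s'+s''$ with respect to $f$, so that $\|s'\|+\sum_v f(v)|s''_v|\le8\omega$. Put $s''_v/2$ on each pendant of $v$, and use the integer vector $y^*$. Since $t^0+s''=t^*-s'$, this solution costs at most $9\omega$.

For the warm start, put zero on all pendants, and let $y$ indicate the facilities with $f(v)>0$. Let $r(v)$ be the least radius with $q(B(v,r(v)))\ge1/2$. The pendants of $w$ have total width $2\delta q_w$. Hence $\rho_\delta\le2f(v)+2r(v)$ at $v$ and at its pendants. Comparing with the solution above, it suffices to prove
$$\sum_v\big(f(v)+r(v)\big)\big(|s_v''|+|y_v-y_v^*|\big)=O(\omega).$$

The terms with $f$ sum to at most $8\omega+3\omega$, using (4).

For the terms with $r$, we have $|s''|\le q\le2t^*$ and $y\le\frac32p$, so $|s''|+|y-y^*|\le4t^*+y^*$. When $t^*$ is shipped to $y^*$, each open facility $v$ receives at least half of its unit from distance $r(v)$ or more. So $\sum_v r(v)y^*_v\le2\omega$. Since $r$ is 1-Lipschitz, $\sum_v r(v)t^*_v\le3\omega$. ∎

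**Lemma 6.7.** *From a solution of $J$ of cost $X$, we can compute a clustering with loads in $[L,U]$ and cost $O(UX+OPT^\circ)$.*

*Proof.* Collapse the pendants to obtain $t\in[p,q]$ and an integer vector $y$ with $\|t-y\|\le X$. A pendant's value lies in $[-\frac12,\frac12]$, so the flow on its edge is at least its absolute value. Thus $\sum_v f(v)|t_v-t^0_v|\le X$, and
$$\|t-y\|+\|t-\mathbf 1\|_f\le E:=2X+4\omega.$$

*Step 1: tokens.* Minimize $\|y-x-\nu\|+\sum_v f(v)\nu_v$ over $0\le x\le1$ and $\nu\ge0$. If $t-\mathbf 1=d'+d''$ is the split with respect to $f$, then $\mathbf 1+d''\ge0$. Taking $x+\nu=\mathbf 1+d''$ with $\nu=\max\{d'',0\}$ has value at most $E$.

By (F1), there is an integral optimum, with $x=\mathbf 1_Y$. We open $Y$, and regard $\nu_v$ as a number of *tokens* at $v$. Then $\|t-\mathbf 1_Y-\nu\|+\sum_v f(v)\nu_v\le2E$. Every token will eventually open a closed facility or be deleted.

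*Step 2: gathering tokens.* While a token at $v$ has a closed facility in $B(v,f(v))$, spend it to open that facility, and add the facility to $Y$. Then scan the remaining token locations by increasing $f$. Put $z$ into a set $Z$ if it is farther than $2f(z)$ from all earlier members. Move each remaining token from its location $v$ to a member of $Z$ within $2f(v)$.

All these moves cost $O(E)$, and $\sum_{z\in Z}f(z)\le2E$. The balls $B(z,f(z))$ are disjoint and contained in $Y$.

Since $p\le t$, we can ship the supplies $p_w$ of the closed facilities into the tokens and the spare capacities $1-p_v$ of $Y$, at cost $O(E)$. In each ball $B(z,f(z))$, mark spare capacity $1/3$ and treat it as located at $z$. This costs another $O(E)$, and makes $z$ a sink of capacity $\nu_z+1/3$. Cancel cycles, without increasing the cost, until the shipments to these sinks form a forest.

*Step 3: spending tokens.* Root each tree, and process its vertices from the leaves upward.

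- *At a closed facility $w$.* Consider the children of $w$ that still hold a token. If $w$ ships at least $1/6$ to them in total, open $w$ with a token from the nearest one. Then $w$ serves its own supply, and we cancel all its shipments.
- *At a sink $z$.* Let $x_z$ be the amount shipped to $z$ by its children that are still closed. Open these children with tokens of $z$, nearest first. Stop when the tokens run out, or when the number $b_z$ opened satisfies $x_z-b_z<1/6$. Leave their shipments unchanged, and treat their unit capacities as located at $z$.

The second rule never runs out of children, because each ships at most 1. Finally, delete the unspent tokens, and let $Y'$ be the set of open facilities.

Under each rule, tokens travel at most six times the cost of the shipments on the child edges. This is clear for the first rule. For the second, let $i\le b_z$. The closed children other than the nearest $i-1$ ship at least $b_z-i+1/6\ge(b_z-i+1)/6$. Integrating over the distance from $z$ gives the bound.

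So $\mathbf 1_{Y'}$ arises from $\mathbf 1_Y+\nu$ by deletions and by moves of total length $O(E)$. As $t\le q$, we get $\|\mathbf 1_{Y'}-q\|_+=O(E)$.

Next, each sink $z$ now has capacity $b_z+1/3$, and we check that this is enough. If $z$ spent all its tokens at its own step, its capacity is unchanged. Otherwise, it receives less than $b_z+1/6$ from its children. It also still held a token when its parent, if any, was processed, so it receives less than $1/6$ from the parent. Returning all capacities to their true locations costs $O(E)$. Hence $\|p-\mathbf 1_{Y'}\|_+=O(E)$.

Multiply these two bounds by $L$ and $U$ respectively, and compose the resulting integral plans with $\sigma_0$. This gives the assignments $\sigma^-$ and $\sigma^+$ to $Y'$ that (F4) requires, each of cost $O(UE+OPT^\circ)$. Finally, $U\omega\le4\,OPT^\circ$. ∎

### 6.5 Analysis

**Lemma 6.8.** *In randomized polynomial time, we can find a solution $S_A$ with loads in $[L,U]$ and any number of facilities. With the solver, its expected cost is $O(\alpha\log2\alpha)\,OPT^\circ$. Without the solver, for $L<U$, its expected cost is $O(\log\frac{2U}{U-L})\,OPT^\circ$.*

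*Proof.* If $2L\le U$, use Lemma A.1. Otherwise, build $J$, whose optimum is at most $9\omega$. Take the warm start of Lemma 6.5 for the first bound, or that of Lemma 6.6 for the second. Apply Lemma 6.3 and then Lemma 6.7. Every step is polynomial because $Q=2LU<4n^2$. ∎

*Proof of Theorem 3.1 and Corollary 3.2.* Run the solver on the input to get $S_U$ with $Cost(S_U)\le\alpha\,OPT$. Let $S_A$ be the cheaper of the solutions from Lemma 6.8. If it opens at most $k$ facilities, return it. Otherwise, apply Theorem 3.3(a). This proves the theorem.

For the corollary, do the same with $W$ in place of $U$, using the given $S_U$ and only the second bound of Lemma 6.8. Widening the interval cannot increase $OPT^\circ$. For its last statement, take $S_U$ from Byrka et al. (2016), and note that $2W/(W-L)\le2(1+\epsilon)/\epsilon$. ∎

## 7 Conclusion and Future Work

We showed that adding a uniform lower bound to upper bounded $k$-median does not change whether a constant factor is attainable, however narrow the interval of allowed loads. When clients may serve as centers, the two variants that use all $k$ facilities belong to the same class. We do not settle the approximability of **UkM** itself, so our constant factor guarantees without violation are conditional on it.

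Our reduction is randomized and much slower than the $O(k^3+n)$ combination of Anonymous (n.d.). It would be useful to derandomize it and to remove the factor $\log2\alpha$. Other open directions are Theorem 3.4 for arbitrary facility sets, and the $k$-means objective.

## References

M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum, and M. Włodarczyk. Constant-factor FPT approximation for capacitated k-median. In *ESA*, 2019.

S. Ahmadian and C. Swamy. Improved approximation guarantees for lower-bounded facility location. In *WAOA*, 2012.

E. Angel, N. K. Thang, and D. Regnault. Improved local search for universal facility location. In *COCOON*, 2013.

Anonymous. EL-Clustering: Clustering with equitable load constraints. Manuscript under double-blind review, n.d.

A. Arutyunova and M. Schmidt. Achieving anonymity via weak lower bound constraints for k-median and k-means. In *STACS*, 2021.

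M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. In *ESA*, 2012.

J. Byrka, B. Rybicki, and S. Uniyal. An approximation algorithm for uniform capacitated k-median problem with 1+ε capacity violation. In *IPCO*, 2016.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

K. Cheng, G. Mo, and H. Ding. Constant-factor approximation for capacitated clustering in low dimension with (1+ε)k centers. arXiv:2610.40625, 2026.

H. Dai and S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348, 2026.

H. Ding, L. Hu, L. Huang, and J. Li. Capacitated center problems with two-sided bounds and outliers. In *WADS*, 2017.

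J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *STOC*, 2003.

Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Approximating connected facility location with lower and upper bounds via LP rounding. In *SWAT*, 2016.

N. Gupta, S. Grover, and R. Dabas. Respecting lower bounds in uniform lower and upper bounded facility location problem. In *COCOON*, 2021.

N. Gupta, S. Grover, and R. Dabas. Constant factor approximations for lower and upper bounded clusterings. arXiv:2203.14058, 2022.

S. Li. On uniform capacitated k-median beyond the natural LP relaxation. In *SODA*, 2015. arXiv:1409.6739.

S. Li. On facility location with general lower bounds. In *SODA*, 2019.

M. Mahdian and M. Pál. Universal facility location. In *ESA*, 2003.

M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.

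N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canad. J. Math.*, 1958.

C. Rösner and M. Schmidt. Privacy preserving clustering with constraints. In *ICALP*, 2018.

Z. Svitkina. Lower-bounded facility location. *ACM Trans. Algorithms*, 2010.

## A Meeting both load bounds when $2L\le U$

**Lemma A.1.** *If $2L\le U$, we can find a solution with loads in $[L,U]$ and cost $O(OPT^\circ)$ in polynomial time.*

*Proof.* Using lower bounded facility location with zero opening costs, find $S_L=(\mathcal F_L,\sigma_L)$ with loads at least $L$ and cost $O(OPT^\circ)$. As in Anonymous (n.d.), let $\eta(i)$ be the facility of $\mathcal F_L$ nearest to $i$.

Give facility $i$ capacity $U$ and opening cost $L\,c(i,\eta(i))$. Every client $j$ satisfies $c(i,\eta(i))\le c(i,j)+c(j,\sigma_L(j))$. In the solution defining $OPT^\circ$, each open facility has at least $L$ clients, so its total opening cost is at most $OPT^\circ+Cost(S_L)$. Capacitated facility location thus yields a solution whose opening and assignment costs are $O(OPT^\circ)$. Open $\mathcal F_L$ as well, and use (F4) to make its loads at least $L$.

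Now consider in turn each open $i\notin\mathcal F_L$ with load below $L$. If $i$ and $\eta(i)$ together have at most $U$ clients, move the clients of $i$ to $\eta(i)$ and close $i$. Otherwise, move clients from $\eta(i)$ to $i$ until $i$ has $L$. This leaves at least $U+1-L\ge L$ at $\eta(i)$. Either operation costs at most the opening cost of $i$. ∎

## B Modifications for Exactly $k$ Facilities

We prove Theorem 3.4. Both directions exchange the roles of open and closed facilities.

### B.1 From UkM to the Exact problems

Let $OPT$ now denote the optimum of the Exact problem. We first find a $k$-packing of cost at most $4\alpha\,OPT$.

Build a **UkM** instance with $k$ facilities and $kL-1$ clients at the location of each original client. Its capacity is $L$, and its budget is $nk-k$ facilities. We may assume that a solution uses the whole budget. It then leaves $y_v\ge0$ facilities closed at $v$, where $\sum_v y_v=k$. Its optimal assignment cost is
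$$\|(kL-1)\mathbf 1-L(k\mathbf 1-y)\|_+=\|Ly-\mathbf 1\|_+ .$$
The right side is the least cost of giving $L$ distinct original clients to each of the $k$ centers described by $y$.

Moving a center to the nearest of its own clients at most doubles its cost. So the new instance has optimum at most $2\,OPT$, and the solver gives $k$ disjoint groups of $L$ clients at cost at most $2\alpha\,OPT$. Move each center to the nearest member of its group. The centers become distinct, and they are facilities because $\mathcal C\subseteq\mathcal F$. This is the required packing.

Take $S_A$ from Lemma 6.8, and $S_U$ from the solver. Apply the appropriate part of Theorem 3.3. The expected cost is $O(\alpha\log2\alpha)\,OPT$. For Exact **LkM**, set $U=2n$ and take $S_A$ from Lemma A.1, which gives $O(\alpha)\,OPT$.

### B.2 From Exact LkM to UkM

We may assume $k\le n$ and $2\le U\le n$, as $U=1$ is a matching problem. Consider the *soft* problem of minimizing $\|\mathbf 1-Uy\|_+$ over $y\in\mathbb Z_{\ge0}^{\mathcal C}$ with $\sum_v y_v=k$. By Li (2015, Theorem 1.2 and the discussion following it), a $\gamma'$-approximation for it gives a $(1+4\gamma')$-approximation for **UkM**. It suffices to achieve $\gamma'=2\gamma$.

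Let $T=k+1$. Place $TU-1$ clients, each also a facility, at the location of each original client. Require exactly $nT-k$ open facilities, each with load at least $U$. A solution that opens $T-y_v$ facilities at $v$ has $\sum_v y_v=k$, and costs at least
$$\|U(T\mathbf 1-y)-(TU-1)\mathbf 1\|_+=\|\mathbf 1-Uy\|_+ .$$
For $y\ge0$ this cost is attained. Indeed, every location then has between $1$ and $T\le TU-1$ open facilities, so leftover clients are served at no cost.

The $\gamma$-approximation therefore returns an integer vector $y$ of sum $k$ for which $X=\|\mathbf 1-Uy\|_+$ is at most $\gamma$ times the soft optimum. Some entries of $y$ may be negative. Choose $x\ge\mathbf 1$ with $\|x-Uy\|=X$. By (F1), a nonnegative vector $\bar y$ nearest to $y$ can be taken integral. It has sum $k$, and $\|y-\bar y\|\le\|y-x/U\|=X/U$. Hence $\|\mathbf 1-U\bar y\|_+\le2X$. ∎
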